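# EXISTENCE OF OPTIMAL CONTROLS FOR SYSTEMS DESCRIBED BY QUADRATIC FREDHOLM EQUATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pełczewski (Ref. 1) studied the minimization of a quadratic performance index on the solutions of

$$x(t)=\int_0^1 f(x(\tau),u(t),\tau,t)\,d\tau ,$$

where $f$ is quadratic in the state and the control. His optimality conditions concern quadratic $f$, but his existence theorem requires a linear $f$ and a convex index. We ask for which quadratic $f$ the existence theorem remains true.

The difficulty comes from the control being taken at the outer time $t$. If it were taken at $\tau$ and entered affinely, bounded sets of states would be relatively compact, and the direct method would apply to every convex index. Here the oscillations of the control pass into the state, and the terms quadratic in the state detect them.

We attach to the kernel a family of linear operators, one for each *chord*, and obtain the following answer. A convex problem with a bounded minimizing sequence has a solution, whatever the index and the forcing term $q(t)+b(t)u(t)$, if and only if no *curved* chord has an injective operator. Omitting the word "curved" gives the criterion for indices that need not be convex. Sufficiency holds for every compact convex control set. Necessity is proved for every polytope with interior points, provided the smallness condition of Ref. 1 holds at one pair $(x,u)$.

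In Section 5 we evaluate the criterion for scalar equations with a power series kernel $h(t\tau)$ and a convex index. For the nonlinearity $x(\tau)u(t)$ every kernel has the existence property. For $x(\tau)^2$ the exact condition is convergence of the Müntz series of the exponents of $h$. For the sum of these two terms, $h$ must be a polynomial.

Sufficient conditions of existence for nonlinear integral equations were given by Balder (Ref. 2) and by Roubíček and Schmidt (Ref. 3). Existence without convexity by means of Lyapunov's theorem goes back to Neustadt (Ref. 4); for infinitely many constraints on saturated measure spaces see Sagara (Ref. 5). Non-injectivity on every set of positive measure is the condition found by Kingman and Robertson (Ref. 6) and Knowles (Ref. 7) for a single vector measure, and Section 4 uses the extreme point argument of Lindenstrauss (Ref. 8). The main new step is the converse in Section 3, where injectivity is turned into a convex problem without a solution. We know of no earlier necessary and sufficient condition on the kernel for these systems.

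## 2. Formulation of the problem

After integrating the terms of $f$ that do not contain $x$, the problem of Ref. 1 reads as follows. Minimize

$$I(x,u)=\int_0^1 g(v(t),t)\,dt,\qquad g(v,t)=v^TH_0(t)v+p_0(t)v+g_0(t),\qquad v=(x,u), \tag{1}$$

subject to $u(t)\in U$ a.e. and

$$\begin{aligned}x(t)={}&q(t)+b(t)u(t)+C(t)[u(t),u(t)]\\&+\int_0^1\big(A(\tau,t)[x(\tau),x(\tau)]+L(\tau,t)x(\tau)+B(\tau,t)[x(\tau),u(t)]\big)\,d\tau .\end{aligned}\tag{2}$$

The set $U\subset R^m$ is compact and convex. The maps $A,B,C$ are bilinear with values in $R^n$, and $A,C,H_0$ are symmetric. The coefficients of $A,B,C,H_0$ are measurable and bounded, and those of $L,q,b,p_0$ are square integrable. The term $g_0\in L_1$ only adds a constant to $I$.

A *control* is a measurable function with values in $U$. A pair $(x,u)$ is *admissible* if $u$ is a control and $x\in L_2^n$ satisfies (2). The index is *convex* if $H_0(t)\ge0$ a.e., and *uniformly convex* if $H_0(t)\ge c\,\mathrm{Id}$ a.e. for some $c>0$. We write $\|\cdot\|$ for the $L_2$ norm, $|E|$ for Lebesgue measure, and $c$ for various positive constants.

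The problem is called *defective* if it has a minimizing sequence bounded in $L_2$ but no solution. For a uniformly convex index this means simply that admissible pairs exist and none of them is optimal.

The smallness condition of Ref. 1 is $\rho(x,u)<1$, where

$$\rho(x,u)^2=\int_0^1\!\!\int_0^1\big|2A(\tau,t)[x(\tau),\cdot]+L(\tau,t)+B(\tau,t)[\cdot,u(t)]\big|^2\,d\tau\,dt .$$

The function $\rho$ is Lipschitz on $L_2^n\times L_2^m$. For necessity we shall assume:

**(H)** $U$ is a convex polytope with nonempty interior, and $\rho(x^\circ,u^\circ)<1$ for some $x^\circ\in L_2^n$ and some control $u^\circ$.

The pair $(x^\circ,u^\circ)$ need not be admissible. For $\xi\in R^n$ put

$$\kappa(\xi,\tau,t)=\big(A(\tau,t)[\xi,\xi]+L(\tau,t)\xi,\ B(\tau,t)[\xi,\cdot]\big)\in R^n\times R^{n\times m},$$

and let $Kx=(K_1x,K_2x)=\int_0^1\kappa(x(\tau),\tau,\cdot)\,d\tau$. Then (2) becomes

$$x=q+K_1x+(b+K_2x)u+C[u,u].$$

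**Definition 2.1.** A *chord* is a pair of bounded measurable functions $\xi_0,\xi_1:E\to R^n$, where $E\subset[0,1]$ and $|E|>0$. Put $s=(\xi_0+\xi_1)/2$ and $\delta=\xi_1-\xi_0$. The chord is *complete* if the operator

$$T\varphi=\int_E\varphi(\tau)\big(\kappa(\xi_1(\tau),\tau,\cdot)-\kappa(\xi_0(\tau),\tau,\cdot)\big)d\tau=\int_E\varphi\,\big(2A[s,\delta]+L\delta,\ B[\delta,\cdot]\big)\,d\tau \tag{3}$$

is injective on the scalar space $L_\infty(E)$. It is *curved* if, for a.e. $\tau\in E$, either $C(\tau)\neq0$ or $A(\tau,\cdot)[\delta(\tau),\delta(\tau)]$ is a nonzero element of $L_2^n$.

Both properties survive restriction to a subset of $E$ of positive measure. Neither involves $q$, $b$, $U$ or $g$.

## 3. The necessary condition of existence

**Theorem 3.1.** *Assume (H), and suppose that there is a complete chord.*

*(a) For some $q,b,g$ the problem is defective. More precisely, $I>0$ on all admissible pairs, while $I(x_k,u_k)\to0$ along a bounded sequence of admissible pairs with $\sup_k\rho(x_k,u_k)<1$.*

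*(b) If the chord is also curved, the index in (a) can be taken convex. If moreover $C=0$, it can be taken uniformly convex.*

*(c) If $n=1$ and $C=0$, then in (a) and (b) one may prescribe any $b$ such that $b+K_2x^\circ\ne0$ a.e.*

**Proof.** Let $w_0,\dots,w_m$ be affinely independent vertices of $U$, and let $e=w_1-w_0$. Since $U$ is a polytope, there are affine functions $\ell_i$ with

$$\ell_i(w_i)=0,\qquad \ell_i(w)\ge|w-w_i|\quad\text{for } w\in U .$$

For (b) we distinguish two cases:

- Case I: $C(\tau)[e,e]\ne0$ for a.e. $\tau\in E$.
- Case II: $A(\tau,\cdot)[\delta(\tau),\delta(\tau)]\ne0$ for a.e. $\tau\in E$.

By polarization, a quadratic form that vanishes on all differences $w_i-w_j$ is zero. So after a restriction and a renumbering of the vertices, a curved chord falls under one of these cases. If $C=0$, it falls under Case II.

*Step 1. Choice of sets.* Extend $A$ linearly to matrices by $A(\xi\otimes\xi)=A[\xi,\xi]$. For square integrable $S$ and $\xi$ put

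$$J(S,\xi)=\int_0^1\big(A(\tau,\cdot)S(\tau)+L(\tau,\cdot)\xi(\tau),\ B(\tau,\cdot)[\xi(\tau),\cdot]\big)\,d\tau .$$

This is a Hilbert–Schmidt operator. Hence

$$\mathcal R=\{r_1+r_2w_i:\ (r_1,r_2)\in\operatorname{Ran}J,\ 0\le i\le m\}$$

is a countable union of compact subsets of $L_2^n$.

Fix $\rho_1$ with $\rho(x^\circ,u^\circ)<\rho_1<1$, and a bound $c_0$ for $|s|+|\delta|$. Restrict the chord so that $|E|<\varepsilon$. Lemma 3.1 below gives disjoint sets $G_0,\dots,G_m$, whose union $G$ satisfies $|G|<|E|$, such that

$$r\in\mathcal R\ \text{ and }\ r=0\text{ a.e. on some }G_i\quad\Longrightarrow\quad r=0\text{ a.e. on }[0,1]. \tag{4}$$

Replace $E$ by $E\setminus G$. If $\varepsilon$ is small enough, then for every control $u$,

$$\rho(x,u)\le\rho_1\quad\text{whenever } x=x^\circ\text{ off }E,\ \ |x|\le c_0\text{ on }E,\ \ u=u^\circ\text{ off }E\cup G. \tag{5}$$

This remains true if $E$ is made smaller.

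In Case II one more restriction is needed. For $\psi\in L_\infty(G_0;R^n)$ put

$$\gamma(\tau)=\int_{G_0}\psi(t)\cdot A(\tau,t)[\delta(\tau),\delta(\tau)]\,dt,\qquad \tau\in E .$$

Suppose that $\gamma=0$ a.e. for every $\psi$. Then for each $\varphi\in L_\infty(E)$ the function $\int_E\varphi A[\delta,\delta]\,d\tau\in\mathcal R$ vanishes on $G_0$, and by (4) it vanishes on $[0,1]$. This gives $A[\delta,\delta]=0$ a.e. on $E\times[0,1]$, a contradiction. We may therefore fix $\psi$ and restrict $E$ so that $\gamma\ge\gamma_0>0$ on $E$.

*Step 2. Choice of $q$ and $b$.* Let $\bar x=s$ on $E$ and $\bar x=x^\circ$ off $E$. Off $E$, let $u_*=w_i$ on $G_i$ and $u_*=u^\circ$ elsewhere, and put $v_*=(x^\circ,u_*)$. Define

$$(y,z)=\int_{[0,1]\setminus E}\kappa(x^\circ(\tau),\tau,\cdot)\,d\tau+\frac12\int_E\big(\kappa(\xi_0(\tau),\tau,\cdot)+\kappa(\xi_1(\tau),\tau,\cdot)\big)d\tau,$$

$$X(t,w)=q(t)+y(t)+(b(t)+z(t))w+C(t)[w,w].$$

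Note that $z=K_2\bar x$ is bounded. Choose a bounded $b$ with $X(t,w_1)-X(t,w_0)=\delta(t)$ on $E$. Then choose $q\in L_2^n$ so that

$$X(t,w_0)=\xi_0(t),\quad X(t,w_1)=\xi_1(t)\quad\text{on }E,\qquad X(t,u_*(t))=x^\circ(t)\quad\text{off }E .$$

Equation (2) now takes the form

$$x=X(\cdot,u)+r_1+r_2u,\qquad (r_1,r_2)=Kx-(y,z). \tag{6}$$

*Step 3. An oscillating sequence.* Take measurable $\chi_k:E\to\{0,1\}$ converging weakly* to $1/2$. Let $u_k=w_{\chi_k}$ on $E$ and $u_k=u_*$ off $E$, and put $\tilde x_k=X(\cdot,u_k)$. Since $T$ has a square integrable kernel,

$$K\tilde x_k-(y,z)=T(\chi_k-\tfrac12)\to0\quad\text{in }L_2 .$$

Let $F_k(x)$ be the right side of (2) with $u=u_k$. By (6), $\|F_k(\tilde x_k)-\tilde x_k\|\to0$. Since $F_k$ is quadratic,

$$\|F_k(x)-F_k(x')\|\le\rho\big(\tfrac{x+x'}2,u_k\big)\,\|x-x'\| .$$

By (5), we have $\rho(\cdot,u_k)\le(1+\rho_1)/2$ on a ball about $\tilde x_k$ whose radius does not depend on $k$. For large $k$, $F_k$ is therefore a contraction of this ball into itself. Its fixed point $x_k$ gives an admissible pair $(x_k,u_k)$, and $\|x_k-\tilde x_k\|\to0$.

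*Step 4. The index.* For $v=(\xi,w)$ and $t\in E$ put

$$\lambda(w)=\frac{(w-w_0)\cdot e}{|e|^2},\qquad \pi(v,t)=v-(\xi_0(t),w_0)-\lambda(w)(\delta(t),e).$$

Define

$$g_1(v,t)=\begin{cases}|\pi(v,t)|^2,&t\in E,\\[2pt] |v-v_*(t)|^2+\sum_i1_{G_i}(t)\,\ell_i(w),&t\notin E,\end{cases}\qquad g_2(v,t)=1_E(t)\,\ell_0(w)\ell_1(w).$$

The corresponding indices $I_1,I_2$ are of the form (1) and are nonnegative on admissible pairs. They vanish at $(\tilde x_k,u_k)$, so they tend to zero along $(x_k,u_k)$. The index $I_1$ is convex.

Suppose that an admissible pair $(x,u)$ has $I_1=0$. Then $(x,u)=v_*$ off $E$. On $E$,

$$x=\xi_0+\lambda\delta,\qquad u=w_0+\lambda e,$$

where $\lambda=\lambda(u(t))$ is bounded. Thus the pair $(r_1,r_2)$ in (6) belongs to $\operatorname{Ran}J$.

On $G_i$, equation (6) gives $r_1+r_2w_i=0$. By (4) this holds a.e. on $[0,1]$, for every $i$. The $w_i$ are affinely independent, so $r_1=0$ and $r_2=0$. That is,

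$$Kx=(y,z),\qquad x=X(\cdot,u). \tag{7}$$

If $\lambda\in\{0,1\}$ a.e. on $E$, the first equality says that $T(\lambda-\frac12)=0$. This contradicts completeness.

The condition $I_2=0$ forces $\lambda\in\{0,1\}$ a.e. Hence $I_1+I_2>0$ on all admissible pairs, and the index $I_1+I_2$ proves (a).

In Case I we use the identity

$$X(t,w_0+\lambda e)=\xi_0+\lambda\delta-\lambda(1-\lambda)C[e,e]\qquad (t\in E).$$

With the second equality in (7), it already forces $\lambda\in\{0,1\}$ a.e. So $I_1>0$ on all admissible pairs, and the convex index $I_1$ proves (b) in this case.

*Step 5. Convexification in Case II.* We add to the index a multiple of the state equation, a device familiar from Krotov's sufficient conditions (Ref. 9). Put

$$\sigma(\xi,\tau)=\int_{G_0}\psi(t)\cdot\big(A(\tau,t)[\xi,\xi]+L(\tau,t)\xi+B(\tau,t)[\xi,w_0]\big)\,dt,$$

$$g_3(v,t)=\sigma(\xi,t)-c_*-1_{G_0}(t)\,\psi(t)\cdot(\xi-X(t,w)),\qquad c_*=\int_{G_0}\psi\cdot(y+zw_0)\,dt .$$

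This integrand is of the form (1). By Fubini's theorem and (6), every admissible pair satisfies

$$I_3=\int_{G_0}\psi\cdot(r_1+r_2w_0)\,dt-\int_{G_0}\psi\cdot(r_1+r_2u)\,dt=-\int_{G_0}\psi\cdot r_2(u-w_0)\,dt .$$

Here $r_2=K_2(x-\bar x)$. The definition of $g_1$ gives

$$\|r_2\|_\infty\le c\|x-\bar x\|\le c\,(1+\sqrt{I_1}),\qquad \int_{G_0}|u-w_0|\,dt\le\min\{I_1,\sqrt{I_1}\}.$$

Consequently $|I_3|\le c_1I_1$ on all admissible pairs, for a constant $c_1$.

Let $g=Mg_1+\eta g_2+g_3$, with $\eta>0$ and $M\ge c_1+1$. Then $I\ge I_1+\eta I_2>0$ on admissible pairs, and $I(x_k,u_k)\to0$. It remains to make $g$ uniformly convex.

Let $Q$ be the homogeneous quadratic part of $\eta g_2+g_3$. Its coefficients are bounded. For $t\in E$ and small $\eta$,

$$Q(\delta,e)=\gamma(t)-\eta\,\ell_0(w_1)\ell_1(w_0)\ge\gamma_0/2 .$$

Fix such an $\eta$. For $t\in E$ write $v=v'+\mu(\delta,e)$ with $\mu=w\cdot e/|e|^2$. The quadratic part of $g_1$ is $|v'|^2$, while

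$$Q(v)\ge\gamma_0\mu^2/4-c|v'|^2 .$$

Off $E$ the quadratic part of $g_1$ is $|v|^2$. Since $\delta$ is bounded, $g$ is uniformly convex for large $M$. This proves (b).

*Step 6. Prescribed $b$.* Let $n=1$ and $C=0$. Completeness gives $\delta\ne0$ a.e. After a restriction and a renumbering of the vertices, both $\delta$ and $\delta^\circ=(b+K_2x^\circ)e$ are bounded and bounded away from zero on $E$.

With $s$ fixed, (3) depends only on the product $\varphi\delta$. So replacing $\delta$ by $\delta^\circ$ preserves completeness, and it also preserves curvedness. Carry out Step 1 for this new chord, with $\varepsilon$ so small that also

$$|(K_2\bar x-K_2x^\circ)e|\le\tfrac12|\delta^\circ|\quad\text{on }E .$$

Then replace $\delta^\circ$ by $(b+K_2\bar x)e$, again keeping $s$. This multiplies $\delta^\circ$ by a function with values in $[\frac12,\frac32]$ and does not change $\bar x$. The chord stays complete, $|\xi_0|,|\xi_1|\le c_0$, and in Case II $\gamma$ keeps a positive lower bound. The requirement on $b$ in Step 2 now holds for the given $b$, and Steps 2–5 apply. ∎

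**Lemma 3.1.** *Let $\mathcal R\subset L_2^n$ be a countable union of compact sets. There are disjoint measurable sets $G_0,\dots,G_m$ of arbitrarily small total measure that satisfy (4).*

**Proof.** Write $\mathcal R\setminus\{0\}=\bigcup_jR_j$ with $R_j$ compact. The measurable maps $\zeta:[0,1]\to\{-1,0,\dots,m\}$ form a complete metric space under the $L_1$ distance. Let $\mathcal F_{ij}$ consist of those $\zeta$ for which some $r\in R_j$ vanishes a.e. on $\{\zeta=i\}$. By compactness of $R_j$, this set is closed.

It also has empty interior. Given $\zeta$ and $\varepsilon\in(0,1)$, let $O_k$ be the set where the fractional part of $kt$ is less than $\varepsilon$. Put $\zeta_k=i$ on $O_k$ and $\zeta_k=\zeta$ elsewhere. Each $\zeta_k$ lies within $(m+1)\varepsilon$ of $\zeta$. Suppose that all $\zeta_k$ belong to $\mathcal F_{ij}$. Along a subsequence the corresponding functions $r^k$ converge to some $r\in R_j$, and

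$$0=\int_{O_k}|r^k|\,dt\to\varepsilon\int_0^1|r|\,dt>0,$$

which is impossible.

By Baire's theorem there is a map $\zeta$, arbitrarily close to the constant $-1$, that lies in none of the sets $\mathcal F_{ij}$, $0\le i\le m$. Take $G_i=\{\zeta=i\}$. ∎

## 4. The existence theorem

In Lemmas 4.1 and 4.2 and in Theorem 4.1, assumption (H) is not needed. Let $v_k=(x_k,u_k)$ be a bounded sequence of admissible pairs, and let $I_*=\liminf I(x_k,u_k)$.

**Lemma 4.1.** *There are $(y,z)\in L_2$, controls $a_0,\dots,a_N$, and measurable weights $\theta_j\ge0$ with $\sum_j\theta_j=1$, with the following property. If*

$$X(t,w)=q(t)+y(t)+(b(t)+z(t))w+C(t)[w,w],\qquad \xi_j=X(\cdot,a_j),$$

*then*

$$\int_0^1\sum_j\theta_j(\tau)\kappa(\xi_j(\tau),\tau,\cdot)\,d\tau=(y,z),\qquad\int_0^1\sum_j\theta_j\,g((\xi_j,a_j),t)\,dt=I_* . \tag{8}$$

**Proof.** If $\|x_k\|\le R$, then

$$|Kx_k(t)|\le c(R^2+R)+R\,\|L(\cdot,t)\| .$$

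By (2), all $|v_k|$ are dominated by one function in $L_2$. Pass to a subsequence such that $I(x_k,u_k)\to I_*$, $v_k\to\bar v$ weakly in $L_2$, and $v_k\otimes v_k\to S$ weakly in $L_1$.

For a.e. $t$, the value $Kx_k(t)$ is a continuous linear function of $(v_k,v_k\otimes v_k)\in L_2\times L_1$. Hence $Kx_k$ converges a.e., and by domination in $L_2$, to some $(y,z)$. It follows that $\|x_k-X(\cdot,u_k)\|\to0$.

Put $V(t,w)=(X(t,w),w)$ and $\Phi=(V,V\otimes V)$. Then $\Phi(\cdot,u_k)\to(\bar v,S)$ weakly in $L_1$. By Mazur's theorem, $(\bar v(t),S(t))$ lies a.e. in the convex hull of the compact set $\Phi(t,U)$. Carathéodory's theorem and Filippov's measurable selection lemma give measurable $\theta_j$, $a_j$ with

$$(\bar v,S)=\sum_{j=0}^N\theta_j\,\Phi(\cdot,a_j).$$

Both $Kx_k(t)$ and $I(x_k,u_k)$ are continuous affine functions of $(v_k,v_k\otimes v_k)$. Passing to the limit gives (8). ∎

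**Lemma 4.2.** *The weights in Lemma 4.1 can be chosen with the following property. If $j\ne l$ and $\theta_j\theta_l>0$ on a set $D$ of positive measure, then $(\xi_j,\xi_l)$ is a complete chord on some subset of $D$.*

**Proof.** Keep $y,z,a_j$ fixed. The weights satisfying (8) form a nonempty convex weakly* compact subset of $L_\infty^{N+1}$. Let $\theta$ be an extreme point of this set.

Shrink $D$ so that $\xi_j,\xi_l$ are bounded and $\theta_j,\theta_l\ge\varepsilon>0$ on it. Split $D$ into two sets of positive measure, and suppose that the chord is complete on neither. Then the kernel of its operator $T$ on $L_\infty(D)$ has dimension at least two. So it contains some $\varphi\ne0$ with $|\varphi|\le\varepsilon$ and

$$\int_D\varphi\,\big(g((\xi_j,a_j),t)-g((\xi_l,a_l),t)\big)\,dt=0 .$$

Replacing $(\theta_j,\theta_l)$ by $(\theta_j\pm\varphi,\theta_l\mp\varphi)$ preserves (8). This contradicts extremality. ∎

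**Theorem 4.1.** *Let $U$ be compact and convex, and let $q,b$ be arbitrary. Suppose that either*

*(i) there is no complete chord, or*

*(ii) there is no complete curved chord and the index is convex.*

*If the problem has a bounded minimizing sequence, then it has a solution.*

**Proof.** Apply Lemmas 4.1 and 4.2 to the minimizing sequence, and put

$$\bar x=\sum_j\theta_j\xi_j,\qquad \bar u=\sum_j\theta_ja_j .$$

Then $\bar u$ is a control.

In case (i), Lemma 4.2 shows that at a.e. point only one weight is nonzero. By (8), $K\bar x=(y,z)$ and $I(\bar x,\bar u)=I_*$. Also $\bar x=X(\cdot,\bar u)$, so the pair is admissible and optimal.

In case (ii), let $j\ne l$. For a.e. $\tau$ with $\theta_j(\tau)\theta_l(\tau)>0$ we have

$$C(\tau)=0,\qquad A(\tau,\cdot)[\xi_j(\tau)-\xi_l(\tau),\ \xi_j(\tau)-\xi_l(\tau)]=0 .$$

Otherwise Lemma 4.2, applied to the set where this fails, would give a complete curved chord. Every quadratic form $Q$ satisfies

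$$\sum_j\theta_jQ(\xi_j)-Q\Big(\sum_j\theta_j\xi_j\Big)=\sum_{j<l}\theta_j\theta_l\,Q(\xi_j-\xi_l).$$

Applying this identity to $A$ and to $C$, we get

$$\sum_j\theta_j\kappa(\xi_j,\tau,t)=\kappa(\bar x,\tau,t),\qquad \bar x=X(\cdot,\bar u)\qquad\text{a.e.}$$

Thus $K\bar x=(y,z)$, and $(\bar x,\bar u)$ is admissible. Convexity and (8) give $I(\bar x,\bar u)\le I_*$. ∎

Theorems 3.1 and 4.1 together answer our question.

**Theorem 4.2.** *Fix $A,L,B,C,U$ satisfying (H).*

*1° No choice of $q$, $b$ and a quadratic index gives a defective problem if and only if there is no complete chord.*

*2° No choice of $q$, $b$ and a convex quadratic index gives a defective problem if and only if there is no complete curved chord.*

If $A=0$ and $C=0$, no chord is curved. This covers the linear systems of Ref. 1 and all bilinear systems. If $A,L,B$ are degenerate kernels, for instance polynomials in $t$, then every operator (3) has finite rank and no chord is complete.

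## 5. Power series kernels

Let $n=m=1$ and $U=[-1,1]$. For real $\alpha,\beta$ consider

$$x(t)=q(t)+u(t)+\int_0^1h(t\tau)\big(\alpha\,x(\tau)^2+\beta\,x(\tau)u(t)\big)\,d\tau,\qquad h(r)=\sum_{j\in\Lambda}h_jr^j . \tag{9}$$

Here $\Lambda\subset\{0,1,2,\dots\}$ is nonempty, $h_j\ne0$, and $\sum|h_j|<\infty$. Let $\mathcal M$ be the span of the functions $\tau^j$, $j\in\Lambda$, and put

$$\Sigma(\Lambda)=\sum_{j\in\Lambda,\ j\ge1}\frac1j .$$

We use two known results. By Müntz's theorem, $\mathcal M$ is dense in $L_1(0,1)$ if $\Sigma(\Lambda)=\infty$. The second is the inequality of Borwein and Erdélyi (Ref. 10): if $\Sigma(\Lambda)<\infty$ and $D\subset[a,1]$ has positive measure, there is a constant $c$ such that

$$\sup_{[0,a]}|P|\le c\,\sup_D|P|\qquad\text{for all }P\in\mathcal M . \tag{10}$$

**Lemma 5.1.** *If $\Lambda$ is infinite, there is $s\in\mathcal C[\frac12,1]$ such that $s\mathcal M+\mathcal M$ is dense in $\mathcal C[\frac12,1]$.*

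**Proof.** First, the quotients $Q/P$ with $P,Q\in\mathcal M$ and $P>0$ on $[\frac12,1]$ are dense. This is due to Somorjai (Ref. 11). We recall the argument, because we need positive denominators.

Take a continuous $s_0$ and a partition $\frac12=\tau_0<\dots<\tau_N=1$. Choose $j_1<\dots<j_N$ in $\Lambda$ with gaps at least $\nu$. Let $P_i$ be positive multiples of $\tau^{j_i}$ with $P_{i+1}(\tau_i)=P_i(\tau_i)$. Then $P_{i+1}/P_i=(\tau/\tau_i)^{j_{i+1}-j_i}$. So on $[\tau_{l-1},\tau_l]$,

$$P_i\le\mu^\nu P_l\quad\text{for }|i-l|\ge2,\qquad\text{where }\mu=\max_i\frac{\tau_{i-1}}{\tau_i}<1 .$$

Put $P=\sum P_i$ and $Q=\sum s_0(\tau_i)P_i$. The quotient $Q/P$ is uniformly close to $s_0$ if the partition is fine and $\nu$ is then taken large.

Now fix a polynomial $p$ and an integer $k\ge1$. The set

$$\{s\in\mathcal C[\tfrac12,1]:\ \operatorname{dist}(p,\ s\mathcal M+\mathcal M)<1/k\}$$

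is open. For all $P,Q$ as above and all $\varepsilon>0$, it contains $s=(Q+\varepsilon p)/P$, because $p=(sP-Q)/\varepsilon$. So it is dense. Intersect these sets over all $k$ and all $p$ with rational coefficients, and apply Baire's theorem. ∎

**Theorem 5.1.** *Consider the following property of (9): for every $q\in L_2$ and every convex quadratic index, the problem has a solution whenever it has a bounded minimizing sequence.*

*1° If $\alpha=0$, the property holds for every $\Lambda$.*

*2° If $\alpha\ne0$ and $\beta=0$, it holds if and only if $\Sigma(\Lambda)<\infty$.*

*3° If $\alpha\ne0$ and $\beta\ne0$, it holds if and only if $\Lambda$ is finite.*

*When the property fails, it fails for a uniformly convex index.*

**Proof.** Assumption (H) holds with $x^\circ=0$ and $u^\circ=0$. Moreover $C=0$ and $b+K_2x^\circ=1$. By Theorems 3.1 and 4.1, the property is equivalent to the absence of a complete curved chord, and the last assertion holds.

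If $\alpha=0$, no chord is curved. Let $\alpha\ne0$. Then every complete chord is curved, since $\delta\neq0$ a.e. Comparing the coefficients of $t^j$ in (3), we find that $T\varphi=0$ exactly when

$$\int_E\varphi\,\delta\,s\,\tau^j\,d\tau=0\quad\text{and}\quad\beta\int_E\varphi\,\delta\,\tau^j\,d\tau=0\qquad\text{for all } j\in\Lambda. \tag{11}$$

Let $\beta=0$. If $\Sigma(\Lambda)=\infty$, the chord with $E=[0,1]$ and $s=\delta=1$ is complete by Müntz's theorem.

Suppose instead that $\Sigma(\Lambda)<\infty$ and that some chord is complete. Then $s\delta\ne0$ a.e., and we may restrict $E$ so that $|s\delta|\ge c$. By (11) and the Hahn–Banach theorem, $\mathcal M$ is dense in $L_1(E)$. Choose $a$ such that $E_1=E\cap[0,a]$ and $E_2=E\cap(a,1]$ both have positive measure. Take $P_k\in\mathcal M$ converging to $1_{E_1}$ in $L_1(E)$. By Egorov's theorem, a subsequence tends to zero uniformly on some $D\subset E_2$ of positive measure. By (10) it tends to zero uniformly on $E_1$, a contradiction. This proves 2°.

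Let $\beta\ne0$. If $\Lambda$ is finite, every operator $T$ has finite rank. If $\Lambda$ is infinite, take $E=[\frac12,1]$, $\delta=1$, and $s$ from Lemma 5.1. By (11), a function in the kernel of $T$ annihilates $s\mathcal M+\mathcal M$ and is therefore zero. This proves 3°. ∎

For example, let $\alpha\neq0$ and $\beta=0$. With $h(r)=\sum_j2^{-j}r^{j^2}$, every problem with a uniformly convex index and at least one admissible pair has a solution. With $h(r)=e^r$, or with exponents running over the primes, some such problem has none, however small $\alpha$ is. For the first kernel the property is lost as soon as $\beta\ne0$, although the bilinear term alone never destroys it.
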